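\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Emin}{E_{\min}}
\newcommand{\Emax}{E_{\max}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Ent}{Ent}

\title{The Price of Determinism: Event-Driven Sparsity in Charge-Conserving
Neuromorphic Systems under Arbitrary Spike Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charge conservation makes the output of an acyclic spiking neural network
independent of spike timing, but it does not control the energy. A directly
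converted quantized network can use exponentially more synaptic events without a
clock than with one. We determine, up to logarithmic factors, what removing the
clock has to cost. Take a quantized network whose size and integer parameters are
at most $M$, and whose clocked evaluation uses at most $A\le M$ events on inputs
of at most $N$ spikes. We realize it exactly by a charge-conserving network of
polynomial size that uses $O(NA\log^5M)$ events under every timing. The bound
follows the activity of the network, not its size, and the factor $N$ is
necessary. For almost all Boolean functions of $N$ inputs, the least energy of an
acyclic network is $\widetilde\Theta(N^2)$ with a clock and
$\widetilde\Theta(N^3)$ without one. Both clockless upper bounds rest on a neuron
with levels $-1,0,1$, which acts as an arbiter. If instead every neuron stays on
one side of its rest level, as binary neurons do, then almost all functions need
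$\Omega(2^{N/2})$ events, whatever the topology.
\end{abstract}

\section{Introduction}

A spiking neural network (SNN) does work only where spikes occur. This is the
main argument for neuromorphic hardware: a large network with little activity
should be cheap to run. Removing the clock puts the argument at risk in two ways.
The answer may depend on the order in which spikes arrive, and so may the amount
of work.

Yan, You, He and Zhang \cite{Yan} removed the first risk. They showed that an
acyclic network of charge-conserving neurons has the same terminal output under
every timing, namely the output of a quantized artificial neural network (QANN).
They propose these networks as energy-efficient realizations of QANNs, but they
prove no bound on the number of spikes. Their Remark~4.7 observes that the total
input charge does not give one. The difficulty appears even with a single input
spike. A neuron that receives excitation before inhibition fires and later
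retracts, and both spikes travel on. A network of depth $O(D)$ can produce $3^D$
spikes in this way (Example~\ref{ex:blowup}).

This leaves the question on which the proposal depends:
\textbf{Can a network without a clock be exact and still pay only for the
activity that its computation needs?}
There is a good reason to expect a negative answer. Sparse networks use
inhibition to keep most neurons silent, and inhibition can be delayed. We prove
that this objection is decisive for binary neurons: some single timing activates
every neuron that can be activated at all.

The objection fails for the signed neuron of \cite{Yan}. Let a neuron with levels
$-1,0,1$ receive one excitatory and one inhibitory spike. It may visit $1$ or it
may visit $-1$, but no timing lets it visit both. Its terminal state is
deterministic, while its transient makes an exclusive choice. We use such choices
to give the rest of the network a consistent view of an input that is still
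arriving.

Our contributions are as follows. Energy counts spikes and synaptic events, and
$\widetilde\Theta$ hides powers of $\log N$.
\begin{itemize}
\item \textbf{A realization of QANNs that preserves sparsity.}
A QANN with clocked energy $A$ on inputs of at most $N$ spikes has an exact
clockless realization with worst-case energy $NA$, up to logarithmic factors
(Theorem~\ref{thm:sparse}). This is optimal (Remark~\ref{rem:tight}). No bound on
the delays and no end-of-input signal are needed.
\item \textbf{The energy of almost all Boolean functions.}
Every Boolean function of $N$ inputs can be computed with $O(N^3)$ events under
every timing (Theorem~\ref{thm:upper}). For almost all functions, the optimum over
acyclic networks of any size is $\widetilde\Theta(N^2)$ with a clock and
$\widetilde\Theta(N^3)$ without one (Theorem~\ref{thm:lower}).
\item \textbf{An exponential advantage of signed levels.}
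If every neuron stays on one side of its rest level, almost all functions need
$\Omega(2^{N/2})$ events, even with recurrence and real weights
(Theorem~\ref{thm:onesided}).
\end{itemize}

\section{Related Works}

The results connect spiking networks with the energy complexity of circuits and
with asynchronous logic.

\paragraph{Charge conservation and asynchronous inference.}
Our neuron model and the determinism of acyclic networks come from \cite{Yan}.
Sigma-delta networks \cite{OW} also transmit quantized changes of activation.
Koopman et al.\ \cite{Koop} found experimentally that removing layer
synchronization increases the number of spikes emitted before a network falls
silent. These works give no worst-case guarantee on energy under arbitrary delays.

\paragraph{Neural synchronizers.}
Hitron and Parter \cite{HP} simulate a synchronous threshold network when the
latencies are bounded by a known $L$, using $O(n+L\log L)$ neurons and a time
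overhead $O(L^3)$; see also \cite{HPP}. Their method measures time. Our
constructions assume nothing about the size of the delays.

\paragraph{Energy complexity of circuits.}
Uchizawa, Douglas and Maass \cite{UDM} measure the energy of a threshold circuit
by the number of gates that output $1$. Over the standard Boolean basis, every
function can be computed with $O(N)$ active gates \cite{LS,DOS}. This measure
ignores fan-out and transients. Switching energy in VLSI, including repeated
switching caused by delays, is studied in \cite{ACR,Kis}. The closest earlier
construction is the timed Shannon circuit \cite{Lav}, whose activity is low and
independent of internal delays. It relies on an enabling signal that arrives after
the inputs have settled. Our clocked upper bound is a variant of such decoder
constructions and is included only for comparison. The problem here is to do
without the enabling signal.

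\paragraph{Asynchronous and monotone logic.}
Several of our tools are classical. Two-wire codes with a decoder for each gate
are standard in delay-insensitive design \cite{SS}, and the conjunction rule in
Lemma~\ref{lem:gates} appears in the algebra of hazards \cite{BE}. Replacing
negations by monotone functions on inputs of fixed weight is due to Berkowitz
\cite{Ber}. The schedule in Theorem~\ref{thm:onesided} follows the idea behind
ternary simulation \cite{BS}. The encoding in Theorem~\ref{thm:carrier} is related
to the linear-plus-periodic functions of Holroyd, Levine and Winkler \cite{HLW},
and our halving trees consist of balancers \cite{AHS}.

\paragraph{Oblivious evaluation.}
We evaluate a sparse network by time-forward processing \cite{Chi}, and turn this
into a fixed circuit by a recursion in the style of Pippenger and Fischer
\cite{PF} and of oblivious priority queues \cite{Toft}.

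\section{Energy of Charge-Conserving SNNs}
\label{sec:model}

We use the generalized ST-BIF neuron of \cite[Section~5.1]{Yan}, with spike inputs
and impulsive synapses. Since all delays are arbitrary, only the order of events
matters.

\subsection{Single Neuron Dynamics}

A neuron $v$ has a finite interval $I_v\subset\mathbb Z$ of \emph{levels}. Level
$k$ has a discharge value $Q_v(k)$, strictly increasing in $k$, and an output value
$\sigma_v(k)$. If $v$ is at level $\ell_v$ and has received total charge $z_v$,
then by charge conservation its membrane holds $z_v-Q_v(\ell_v)$. Its
\emph{target} is
\[
\mathcal D_v(z_v)=\max\{k\in I_v: Q_v(k)\le z_v\},
\]
or $\min I_v$ if the set is empty. Whenever its level differs from its target, the
neuron may fire. A spike moves the level one step toward the target.

We write $[z\ge\theta]$ for a \emph{binary} neuron. It has levels and outputs
$0,1$, and its target is $1$ exactly when its charge $z$ is at least $\theta$.

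\subsection{Network Coupling and Energy}

\paragraph{Units and synapses.}
A network has $d$ input lines and finitely many neurons, together called
\emph{units}. The level and the output value of an input line both equal the
number of spikes it has emitted. A signed input uses two lines. Some neurons
without outgoing synapses are designated as outputs.

A synapse $e=(u,v)$ from a unit to a neuron has a real weight $w_e$. It delivers
the spikes of $u$ in order, each after an arbitrary delay. Let $r_e$ be the level
of $u$ according to the spikes delivered so far. With a bias $b_v$,
\[
z_v=b_v+\sum_{e=(u,v)}w_e\,\sigma_u(r_e).
\]

\paragraph{Executions.}
The network is \emph{silent} if no spike is in transit and every neuron is at its
target. It starts \emph{at rest}, in a silent state with all input lines at level
$0$. For $x\in\mathbb N^d$, put $|x|=\sum_i x_i$. An \emph{execution with input
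$x$} is a finite sequence of spikes and deliveries in which line $i$ emits at most
$x_i$ spikes. It is \emph{complete} if every line $i$ emits exactly $x_i$ spikes
and the final state is silent. The network \emph{computes} $f$ if, for every $x$
in the domain of $f$, every execution extends to a complete one and every complete
one ends with output values $f(x)$.

In an acyclic network every execution extends to a complete one. The terminal
levels $\ell_u(x)$, charges $z_v(x)$ and outputs
$\kappa_u(x)=\sigma_u(\ell_u(x))$ are those of the QANN with activations
$\sigma_v\circ\mathcal D_v$ \cite[Theorems~4.5 and~5.2]{Yan}. We identify that
QANN with the network.

\paragraph{Energy with and without a clock.}
A spike of $u$ costs $\gamma_u=1+\deg u$, where $\deg u$ is its number of outgoing
synapses. The \emph{energy} of an execution is the total cost of its spikes. The
\emph{clockless energy} $\Emax(x)$ is the supremum over all executions with input
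$x$. For an acyclic network, the \emph{clocked energy} is
\[
\Emin(x)=\sum_u\gamma_u\,|\ell_u(x)-\ell_u(0)|.
\]
No complete execution uses less. A scheduler attains this value by waiting for the
whole input and then settling the neurons in topological order. A neuron whose
level does not change contributes no term, so $\Emin$ can be far smaller than the
network.

\section{Energy under Temporal Stochasticity}
\label{sec:energy}

We begin with the transients of single neurons. We then combine these neurons into
networks and prove matching lower bounds.

\subsection{Single-Neuron Arbitration}

\begin{definition}[Pulses and words]
A \emph{pulse} is a binary neuron that rests at $0$ and rises at most once in every
execution. A set of pulses is \emph{exclusive} if at most one of them rises in
each execution. A \emph{$b$-bit word} consists of $b$ exclusive pairs
$(p_i^0,p_i^1)$. In a silent state, the word \emph{holds} $z\in\{0,1\}^b$ if
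$p_i^{z_i}=1$ for all $i$. It is \emph{empty} if all its neurons are at $0$.
\end{definition}

Exclusivity refers to the whole execution. If both neurons of a pair rose at
different times, delays could make them look simultaneous to a receiver.

\begin{lemma}[A signed neuron is an arbiter]
\label{lem:arbiter}
Let $h^0,h^1$ be binary neurons that rest at $0$ and fire at most once. Let $a$
have levels $\{-1,0,1\}$, with $Q_a(k)=\sigma_a(k)=k$, and charge $h^1-h^0$. Then
$a$ fires at most twice, and
\[
p^1=[a\ge1],\qquad p^0=[-a\ge1]
\]
form an exclusive pair. At silence, $p^s=1$ exactly when $h^s=1$ and $h^{1-s}=0$.
\end{lemma}

\begin{lemma}[Gates that do not multiply transients]
\label{lem:gates}
If $p,p'$ are pulses, then $[p+p'\ge2]$ is a pulse, and it rises only if both of
them do. If $\{p_j\}$ is an exclusive set, then $[\sum_jp_j\ge1]$ is a pulse, and it
rises only if some $p_j$ does.
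\end{lemma}

These two gates suffice to read a large table at a small cost.

\begin{lemma}[Table lookup]
\label{lem:table}
For every $g:\{0,1\}^b\to\{0,1\}^{b'}$ there is an acyclic module with
$O(2^bb')$ binary neurons and synapses that takes a $b$-bit word. It produces an
exclusive set of \emph{leaves}, indexed by $\{0,1\}^b$, and a $b'$-bit word.
\begin{enumerate}
\item[(i)] If the input holds $z$ at silence, then leaf $z$ is at level $1$ and the
output holds $g(z)$. If the input is empty, the whole module is at level $0$.
\item[(ii)] In every execution, the module emits and receives $O(b^2+b')$ spikes in
total.
\end{enumerate}
\end{lemma}

The module is a decision tree that carries the unread address bits down with it.
Exclusivity confines each execution to one branch. The three lemmas are proved in
Appendix~\ref{app:pulses}.

\subsection{Network-Level Energy of Boolean Functions}

Here there are $N$ input lines, each emitting at most one spike. Every execution is
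then an execution with input $\one=(1,\dots,1)$, so $\Emax(\one)$ is the worst case
over all inputs and timings. ``Almost all'' means a fraction tending to $1$ as
$N\to\infty$.

\begin{theorem}[Cubic energy suffices]
\label{thm:upper}
Every $f:\{0,1\}^N\to\{0,1\}$ is computed by an acyclic network with
\[
\Emax(\one)=O(N^3),
\]
in which $N^2$ neurons have three levels and the others are binary. It is also
computed by an acyclic binary network with $\max_x\Emin(x)=O(N^2)$.
\end{theorem}

\emph{Proof sketch.}
Keep one table for each possible number $k\ge1$ of input spikes. When $|x|=k$, both
$x_i$ and $1-x_i$ agree with monotone threshold functions of $x$. An arbiter turns
these two functions into an exclusive pair. Each table therefore follows at most
one address in an execution, at cost $O(N^2)$, and only table $|x|$ remains active
at silence. Appendix~\ref{app:upper} has the details.

\begin{theorem}[Cubic energy is necessary]
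\label{thm:lower}
There is $c>0$ such that, for almost all $f:\{0,1\}^N\to\{0,1\}$, every acyclic
network computing $f$ satisfies
\[
\max_x\Emin(x)\ge \frac{cN^2}{\log^2N},
\qquad
\Emax(\one)\ge \frac{cN^3}{\log^2N}.
\]
There is no restriction on size, depth, weights, levels or output values.
\end{theorem}

\emph{Proof sketch.}
Counting networks does not apply directly, because a network of low energy may be
arbitrarily large. We show instead that, on a random input, an expected
$\Omega(N^2/\log^2N)$ energy goes to level crossings of probability at most
$2^{-N/4}$. Otherwise most inputs would use only a fixed part of the network that
is too small to approximate $f$. By an isoperimetric inequality, such a rare
crossing is undone by $\Omega(N)$ of the single-bit changes on average. So when the
input spikes arrive one at a time, this energy is paid $\Omega(N)$ times. The proof
is in Appendix~\ref{app:lower}.

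\begin{remark}[No adversary is needed]
The cubic lower bound holds on average when the input spikes arrive slowly and in
random order. It comes from the fact that the network cannot know which spike is the
last. Theorem~\ref{thm:upper} shows that arbitrary internal delays add at most a
factor $O(\log^2N)$ to this cost.
\end{remark}

\subsection{Counterexamples and the Role of Signed Levels}

Charge conservation and acyclicity do not by themselves keep the energy low.

\begin{example}[Direct conversion can be exponentially expensive]
\label{ex:blowup}
Let $u_0$ be an input line with one spike. For $0\le j<D$, let $a_j,a_j',a_j''$ be
three copies of $[u_j\ge1]$, and let $u_{j+1}=[a_j-a_j'+a_j''\ge1]$. Then
$\Emin=O(D)$. Pass each spike of $u_j$ through $a_j,a_j',a_j''$ in that order, and
let $u_{j+1}$ respond to each delivery. Its charge runs through $1,0,1$ after an
upward spike of $u_j$, and through $0,1,0$ after a downward one. Hence $u_D$ fires
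$3^D$ times.
\end{example}

Call a network \emph{one-sided} if each neuron either never goes below its rest
level in any execution, or never goes above it in any execution. This includes all
binary networks, all networks of quantized ReLU neurons that rest at zero, and all
networks that emit no downward spikes. Inhibition and recurrence are allowed.

\begin{theorem}[One-sided networks lose their sparsity]
\label{thm:onesided}
Consider a one-sided network of any topology and an input $x$. Let $J_u$ be the set
of levels that $u$ visits in at least one execution with input $x$. Then
\[
\Emax(x)\ge\sum_u\gamma_u\,(|J_u|-1).
\]
Consequently, for almost all $f:\{0,1\}^N\to\{0,1\}$, every one-sided network
computing $f$ has $\Emax(\one)=\Omega(2^{N/2})$.
\end{theorem}

The proof, in Appendix~\ref{app:onesided}, withholds every spike that would hold a
neuron back. For an arbiter no such schedule exists, because a spike that prevents
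one excursion causes the other.

With a clock, binary neurons are nearly optimal for almost all functions. Without
a clock, they are exponentially worse than neurons with one level on each side of
rest.

\section{Realization of QANNs with Bounded Energy}
\label{sec:qann}

The networks of Theorem~\ref{thm:upper} have exponential size, since they store an
arbitrary function. We now start from a given QANN and keep the size polynomial.
An input line may emit several spikes, with $|x|\le N$ in total.

\subsection{A Realization without Retractions}

Assign to each unit a \emph{receptive field} $R_u\subseteq\{1,\dots,d\}$, with
$R_i=\{i\}$ for input lines and $R_u\subseteq R_v$ for every synapse $(u,v)$. Put
\[
n_u(x)=\sum_{i\in R_u}x_i,
\qquad
S_i=1+\sum_{\text{neurons }v:\ i\in R_v}\gamma_v\,|I_v| .
\]
So $S_i$ is the cost of one dense pass over the neurons that see line $i$.

\begin{theorem}[One dense pass per input spike]
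\label{thm:carrier}
Consider a QANN with real weights and nondecreasing maps $\sigma_v$, and let
$B_v=\max\sigma_v-\min\sigma_v$. For every $N$ there is an acyclic network with
nonnegative weights and two neurons $v^\pm$ for each neuron $v$, such that for all
$|x|\le N$:
\begin{enumerate}
\item[(i)] no downward spike occurs, and $v^\pm$ ends with output value
$B_vn_v(x)\pm\kappa_v(x)$;
\item[(ii)] $\Emax(x)\le4\sum_ix_iS_i$.
\end{enumerate}
With one further neuron per output, the QANN is computed exactly with
$\Emax(x)=O(\sum_ix_iS_i)$.
\end{theorem}

The term $B_vn_v$ grows fast enough to absorb any decrease of $\pm\kappa_v$, so
nothing has to be retracted. Appendix~\ref{app:carrier} contains the proof. This
removes the growth in Example~\ref{ex:blowup}, but it spends energy on neurons that
the QANN leaves silent. We use it below only to collect the input.

\subsection{A Realization that Preserves Sparsity}

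Call a QANN \emph{$M$-bounded}, for $M\ge2$, if it has at most $M$ units and $M$
synapses, and its levels, weights and output values are integers of absolute value
at most $M$. Its maps $\sigma_v$ need not be monotone.

\begin{theorem}[Clockless energy follows clocked activity]
\label{thm:sparse}
Let $G$ be an $M$-bounded QANN, and let $1\le N\le A\le M$. There is an acyclic
charge-conserving network $G'$, with the same input lines and with $M^{O(1)}$
neurons, synapses and levels, such that for all $|x|\le N$:
\begin{enumerate}
\item[(i)] $\Emax^{G'}(x)=O\bigl(|x|\,A\log^5M\bigr)$;
\item[(ii)] if $\Emin^{G}(x)\le A$, then under every timing the terminal output of
$G'$ equals that of $G$.
\end{enumerate}
\end{theorem}

If $A$ bounds the clocked energy on all inputs with $|x|\le N$, then $G'$ is exact
on all of them. If it bounds the clocked energy only on a data set, then $G'$ is
exact on that set and the energy bound still holds for all $|x|\le N$. For given
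$A$, the size of $G$, its depth and its number of input lines enter the energy only
through $\log M$.

\medskip
\emph{Proof sketch.}
Theorem~\ref{thm:carrier} computes the sorted list of addresses of the input
spikes. For each $k\le N$, arbiters turn this list into a word that holds the list
at silence if $|x|=k$ and is empty otherwise. The word drives a fixed circuit of
$O(A\log^3M)$ table lookups on $O(\log M)$ bits, which replays the clocked
execution of $G$. By Lemma~\ref{lem:table}, each copy of the circuit costs
$O(A\log^5M)$ under every timing, and copies with $k>|x|$ never fire. The full
proof is in Appendix~\ref{app:sparse}.

\begin{remark}[The factor $N$ is necessary]
\label{rem:tight}
Let one input line feed a neuron with levels $0,\dots,N$, $Q(k)=k$ and
$\sigma(k)=k\bmod2$. Let this neuron feed a binary relay, and let the relay feed
$m\ge N$ binary outputs that copy it. Then $\Emin(x)\le4N+2m+1$, so we may take
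$A,M=O(m)$. Any network computing this function must switch all $m$ outputs after
each input spike, if the spikes arrive slowly. Its energy is at least
$Nm=\Omega(NA)$. For a single output, Theorems~\ref{thm:upper}
and~\ref{thm:lower} give a gap of $\Omega(N/\log^2N)$, though with networks of
exponential size.
\end{remark}

\begin{remark}[Scope]
Theorems~\ref{thm:upper} and~\ref{thm:sparse} use impulsive synapses that preserve
the order of spikes. We do not treat the general synaptic kernels of \cite{Yan}.
The energy measure omits wire length and static power. The polynomial size in
Theorem~\ref{thm:sparse} has a large exponent, so the theorem establishes what is
achievable and is not a hardware design.
\end{remark}

\section{Conclusion}

Charge-conserving networks can be both deterministic and sparse without a clock.
In the worst case, and up to logarithmic factors, the price is one clocked
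evaluation per input spike. Direct conversion does not achieve this, and no
one-sided network achieves it in general. A neuron with a level on each side of
rest does, because its transient makes an exclusive choice that its terminal state
then forgets. Three questions remain open: whether the factor $\log^2N$ in
Theorem~\ref{thm:lower} can be removed, whether recurrence can beat the cubic
bound, and whether a network of fixed size can stay sparse on an unbounded stream
of input spikes.

\newpage
\appendix

\section{Conventions and Standard Facts}
\label{app:facts}

Logarithms are to base $2$, and implied constants are absolute.

\begin{enumerate}
\item[(F1)] The number of spikes of a neuron is at most the total variation of its
target. Indeed, the distance from level to target starts at $0$, each spike lowers
it by $1$, and only a move of the target can raise it. A neuron whose target never
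decreases fires only upward.

\item[(F2)] Given $m$ linear forms on $\mathbb R^n$, the set of forms that are
nonnegative at a point takes at most $(m+1)^n$ values. This is the Sauer--Shelah
lemma for homogeneous halfspaces.

\item[(F3)] A fixed network of $O(n\log^2n)$ comparators sorts $n\ge2$ items. One of
$O(n\log n)$ comparators merges two sorted lists of total length $n$ \cite{Bat}.

\item[(F4)] Let $\mu_p$ be the product measure on $\{0,1\}^N$ with bias $p$. For a
Boolean function $g$ with mean $\pi$, let $\Inf_p(g)$ be the expected number of
coordinates whose flip changes $g$. Then
\[
\Inf_p(g)\ge\pi\log(1/\pi).
\]
To see this, put $\Ent(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg=\pi\ln(1/\pi)$.
Sub-additivity of entropy \cite[Chapter~4]{BLM} states that
$\Ent(g)\le\sum_i\mathbb E\,\Ent_i(g)$, where $\Ent_i$ is taken over coordinate $i$
alone. Now $\Ent_i(g)=0$ unless flipping $i$ changes $g$, and always
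$\Ent_i(g)\le1/e<\ln2$.
\end{enumerate}

\section{Proofs of the Upper Bounds in Section~\ref{sec:energy}}

\subsection{Proofs of Lemmas~\ref{lem:arbiter}, \ref{lem:gates}
and~\ref{lem:table}}
\label{app:pulses}

We use one observation repeatedly. Suppose a binary neuron rests at $0$, and in
every execution the times at which its target is $1$ form an interval, possibly
empty. Then it is a pulse, since it can rise only during the interval and cannot
fall during it.

\begin{proof}[Proof of Lemma~\ref{lem:arbiter}]
The neuron $a$ receives at most one spike of each sign. Its target therefore
follows an initial part of $0,1,0$ or of $0,-1,0$. Its level follows an initial
part of the same sequence, and so do the levels received by $p^0$ and $p^1$. One of
these two neurons has target $0$ throughout, and the other has target $1$ on an
interval. At silence $a=h^1-h^0$, which gives the last claim.
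\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
Synapses preserve order, so the level received from a pulse equals $1$ on an
interval of times. The target of $[p+p'\ge2]$ is $1$ on the intersection of two
such intervals. The target of $[\sum_jp_j\ge1]$ is $1$ on a union of such
intervals, of which at most one is nonempty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
For each binary string $\alpha$ of length $j<b$, each $i$ with $j<i\le b$ and each
$s\in\{0,1\}$, we define a neuron $p(\alpha,i,s)$. For the empty string it is the
input $p_i^s$. For $t\in\{0,1\}$ and $i>j+1$, put
\[
p(\alpha t,i,s)=\bigl[\,p(\alpha,j+1,t)+p(\alpha,i,s)\ge2\,\bigr].
\]
For $|\alpha|=b-1$, the neuron $p(\alpha,b,s)$ is the leaf $\alpha s$. All these
neurons are pulses by Lemma~\ref{lem:gates}, and their number is
$\sum_j2^{j+1}(b-j)=O(2^b)$.

Fix an execution. By exclusivity there is $z\in\{0,1\}^b$ such that no
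$p_i^{1-z_i}$ rises. By induction on $|\alpha|$, the neuron $p(\alpha,i,s)$ rises
only if $\alpha$ is a prefix of $z$ and $s=z_i$. So the leaves are exclusive.

Let the output neuron for bit $i$ and value $s$ be the disjunction of the leaves
$z'$ with $g(z')_i=s$. The two neurons for bit $i$ use disjoint sets of leaves, so
they form an exclusive pair by Lemma~\ref{lem:gates}. Part~(i) follows by evaluating
the gates.

For (ii), at most $b-j$ neurons rise at depth $j$. If $j<b-1$, one of them has
$2(b-j-1)$ outgoing synapses in the module and the others have two each. A leaf has
$b'$. Each neuron fires at most twice, so the total is $O(b^2+b')$.
\end{proof}

When modules are composed, we charge each synaptic event to the module that
receives it. A word can thus feed any number of modules.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
For $1\le k,i\le N$, take the binary neurons
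\[
h^1_{k,i}=\Bigl[\,2x_i+\sum_{j\ne i}x_j\ge k+1\Bigr],
\qquad
h^0_{k,i}=\Bigl[\,\sum_{j\ne i}x_j\ge k\Bigr].
\]
They rest at $0$ and their charges never decrease, so each fires at most once. At
silence,
\[
(h^1_{k,i},h^0_{k,i})=
\begin{cases}
(0,0), & |x|<k,\\
(x_i,1-x_i), & |x|=k,\\
(1,1), & |x|>k.
\end{cases}
\]
Apply Lemma~\ref{lem:arbiter} to each pair. For each $k$ this gives an $N$-bit word
that holds $x$ at silence if $|x|=k$ and is empty otherwise.

Feed word $k$ to its own module for $g(z)=f(z)\oplus f(0)$, and let $o_k$ be the
output neuron for the value $1$. At silence, $\sum_ko_k=f(x)\oplus f(0)$, also for
$x=0$. The output of the network is $[\sum_ko_k\ge1]$ if $f(0)=0$, and
$[-\sum_ko_k\ge0]$ if $f(0)=1$.

Each of the at most $N$ input spikes costs $O(N^2)$. The neurons $h$, the arbiters
and their pairs cost $O(N^2)$ in total. Each of the $N$ modules costs $O(N^2)$, and
the output fires at most $2N$ times by (F1). Hence $\Emax(\one)=O(N^3)$.

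For the clocked bound, take one module for $f$ and feed it $x_i$ and $[-x_i\ge0]$ in
place of $p_i^1$ and $p_i^0$. At silence on any input, the units at level $1$ have
total cost $O(N^2)$, by the count in Lemma~\ref{lem:table}. The value $\Emin(x)$ is
at most the sum of these costs for $x$ and for $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Throughout, $N$ is large and $p\in[0.49,0.51]$.

\subsection{Hard functions}

The size of a threshold circuit is its number of gates plus its number of
connections. Call $f$ \emph{hard at $p$} if no threshold circuit of size at most
$2^{0.8N}$ agrees with $f$ with $\mu_p$-probability at least $0.9$.

\begin{lemma}
\label{lem:hard}
For almost all $f$, the set of $p\in[0.49,0.51]$ at which $f$ is hard has Lebesgue
measure at least $0.01$.
\end{lemma}

\begin{proof}
There are $2^{O(N2^{0.8N})}$ wiring diagrams. Once the earlier gates are fixed, a
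gate of fan-in $k$ computes one of at most $(2^N+1)^{k+1}$ functions, by (F2). So
the circuits compute $2^{O(N2^{0.8N})}$ functions.

Fix one of them and let $f$ be uniformly random. Since
$\sum_x\mu_p(x)^2\le0.51^N\le2^{-0.97N}$, Hoeffding's inequality bounds the
probability of agreement at least $0.9$ by $\exp(-0.32\cdot2^{0.97N})$. By a union
bound, $f$ is hard at $p$ with probability $1-o(1)$, uniformly in $p$. Integrate
over $p$ and apply Markov's inequality.
\end{proof}

\subsection{Rare level crossings carry quadratic energy}

Fix an acyclic network, and draw $x$ from $\mu_p$. Let $m_u\in\mathbb Z$ be a median
of $\ell_u(x)$. The \emph{flags} of $u$ are the events $\{\ell_u(x)\ge k\}$ for
levels $k>m_u$ and $\{\ell_u(x)\le k\}$ for levels $k<m_u$. There is one flag for
each boundary between consecutive levels. A flag $g$ of $u$ has a probability
$\pi_g\le1/2$ and a cost $\gamma_g=\gamma_u$. It is \emph{active} when the event
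holds. Exactly $|\ell_u(x)-m_u|$ flags of $u$ are active.

\begin{lemma}
\label{lem:rare}
There is $c_0>0$ with the following property. If an acyclic network computes a
function that is hard at $p$, and $\sum_g\gamma_g\pi_g\le100N^3$, then
\[
R:=\sum_{g:\ \pi_g\le2^{-N/4}}\gamma_g\pi_g\ \ge\ \frac{c_0N^2}{\log^2N}.
\]
\end{lemma}

\begin{proof}
Suppose that $R<c_0N^2/\log^2N$, with $c_0$ small. We construct a small circuit that
approximates the function. Put
\[
B=100N^3,\qquad F=100B,\qquad \lambda=N^{14},\qquad
\bar s=\Bigl\lfloor\frac{N}{10\log\lambda}\Bigr\rfloor .
\]
A \emph{wire} from $u$ to $v$ is a pair consisting of a synapse $(u,v)$ and a flag
of $u$. It is active when its flag is, and it has the probability of its flag. The
terminal charge of $v$ is an affine function of the indicators of its incoming
wires. The expected number of active wires is at most $B$.

\medskip\noindent\emph{Step 1: choosing a scale.}
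For $0\le j\le N/(4\log\lambda)$, put $\tau_j=2^{-N/4}\lambda^{-j}$. The bands
$(\tau_j/\lambda,\tau_j]$ are disjoint. So for some
$\tau=\tau_j\in[2^{-N/2},2^{-N/4}]$, the expected number of active wires with
probability in $(\tau/\lambda,\tau]$ is at most $4R\log\lambda/N$. This is at most
$\bar s/100$ if $c_0$ is small enough.

Call a neuron \emph{light} if its expected number of active incoming wires is at
most $\tau$. All other units, including the input lines, are \emph{heavy}. There are
at most $N+B/\tau\le2B/\tau$ heavy units. A light neuron with no active incoming
wire is at a fixed level. That level has probability more than $1/2$, so it is the
median. Hence a light neuron with no active incoming wire has no active outgoing
wire.

\medskip\noindent\emph{Step 2: good inputs.}
Call a flag of $u$ at level $k$, and each wire carrying it, \emph{regular} if
$\deg u\le F$ and $|k-m_u|\le F$. A unit has at most $2F$ regular flags and $2F^2$
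regular outgoing wires. So at most
\[
H=4BF^2/\tau
\]
regular wires leave heavy units. A \emph{seed} is a regular wire from a heavy unit
to a light neuron. Every seed has probability at most $\tau$.

Call $x$ \emph{good} if the following hold:
\begin{enumerate}
\item[(a)] the active flags have total cost at most $F$;
\item[(b)] at most $\bar s$ wires with probability in $(\tau/\lambda,\tau]$ are
active;
\item[(c)] no seed with probability at most $\tau/\lambda$ is active.
\end{enumerate}
Conditions (a) and (b) each fail with probability at most $0.01$, by Markov's
inequality. Condition (c) fails with probability at most $H\tau/\lambda=o(1)$. On a
good input, at most $F$ wires are active, every active flag is regular, and at most
$\bar s$ seeds are active.

\medskip\noindent\emph{Step 3: clusters.}
List the light neurons $v_1,v_2,\dots$ in topological order. On a good input, we
group active wires into \emph{clusters} in stages. At stage $0$, each active seed is
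a cluster. At stage $t$, merge all clusters that contain a wire entering $v_t$, and
add the active wires leaving $v_t$ to the result. By Step~1, every active wire that
leaves a light neuron is placed in a cluster.

We claim that for every set $S$ of seeds there is a set $W(S)$ of at most $F$ wires
that contains every cluster with seed set $S$, on every good input and at every
stage.

To define it, declare the wires in $S$ active and all other wires leaving heavy
units inactive. Evaluate $v_1,v_2,\dots$ in turn from their affine charges. List
the wires of $S$, followed by the wires activated in this evaluation in the order of
their sources. Let $W(S)$ consist of the first $F$ wires of the list, or of all of
them if there are fewer.

Now let $C$ be a cluster with seed set $S$ at stage $t$. For each $j\le t$, it
contains either all or none of the active wires that enter or leave $v_j$. By
induction on $j$, in the evaluation above $v_j$ receives exactly the wires of $C$
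that enter it, and so activates exactly the wires of $C$ that leave it. Thus $C$ is
an initial part of the list. Since $|C|\le F$, the claim follows.

\medskip\noindent\emph{Step 4: few clusters are likely.}
For a wire $e$ and a set $S$ of seeds, say that the pair $(e,S)$ \emph{occurs} if
$x$ is good and, at some stage, $e$ lies in a cluster with seed set $S$. Let
$q(e,S)$ be the probability of this event. The \emph{size} of the pair is $s=|S|$.
Call the pair \emph{typical} if
\[
q(e,S)\ge\tau\lambda^{1-2s}.
\]
On a fixed input, the seed sets of the successive clusters containing $e$ are
nested. Hence $\sum_{|S|=s}q(e,S)\le\Pr[e\text{ is active}]$ for each $s$. It
follows that the number of typical pairs of size $s$ is
\begin{equation}
\label{eq:typical}
\text{at most }\frac B\tau\lambda^{2s-1}\text{ in total, and at most }
\lambda^{2s-1}\text{ with $e$ entering a given light neuron.}
\end{equation}

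Call $S$ a \emph{candidate} if it is a single seed, or if it is a disjoint union
$S_1\cup\dots\cup S_r$ with $r\ge2$, where the $(e_i,S_i)$ are typical pairs whose
wires $e_i$ all enter the same light neuron.

To count candidates of size $s$ with $2\le s\le\bar s$, choose the sizes of the
parts, then the first pair, and then the other pairs. The first pair determines the
neuron, so by \eqref{eq:typical} only that pair contributes a factor $B/\tau$. The
count is at most
\[
\sum_{r\ge2}\binom{s-1}{r-1}\frac B\tau\lambda^{2s-r}
\le\frac B\tau\lambda^{2s-1}\sum_{r\ge2}\Bigl(\frac s\lambda\Bigr)^{r-1}
\le\frac{2sB}\tau\lambda^{2s-2}
\le H\lambda^{2s-2}.
\]
The final bound also holds for $s=1$.

Suppose that an atypical pair occurs on $x$, and choose such a pair $(e,S)$ of least
size. If $|S|\ge2$, the first cluster with seed set $S$ was formed by merging at
least two clusters at a light neuron. Each of these gives an occurring pair of
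smaller size whose wire enters that neuron, and these pairs are typical by
minimality. So $S$ is a candidate in every case, and $e\in W(S)$ by Step~3. By a
union bound, the probability that some atypical pair occurs is at most
\[
\sum_{s=1}^{\bar s}H\lambda^{2s-2}\cdot F\cdot\tau\lambda^{1-2s}
=\frac{4\bar sBF^3}{\lambda}=O(1/N).
\]

\medskip\noindent\emph{Step 5: a small circuit.}
Let $\mathcal W$ consist of the regular wires that leave heavy units and the wires
of typical pairs. All these wires are regular, and typical pairs have size at most
$\bar s$. By \eqref{eq:typical},
\[
|\mathcal W|\le H+\bar s\,\frac B\tau\lambda^{2\bar s}
\le N^{O(1)}\,2^{N/2}\,2^{N/5}.
\]
With probability at least $0.98-o(1)$, the input is good and only typical pairs
occur. In that case every active wire lies in $\mathcal W$.

Each flag of a neuron is a threshold function of the incoming wires, and each flag
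of an input line is a literal. Build a threshold circuit with one gate for each flag
carried by a wire in $\mathcal W$, and one for each regular flag of the output
neuron. Each gate reads only the wires in $\mathcal W$ and treats the others as
inactive. A final gate recovers the output value from the regular flags of the
output neuron.

A wire is read by at most $2F$ gates, so the size is
$N^{O(1)}2^{0.7N}\le2^{0.8N}$. By induction along the network, the circuit is
correct on every good input whose active wires all lie in $\mathcal W$. This
contradicts hardness at $p$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ satisfy the conclusion of Lemma~\ref{lem:hard}, and let an acyclic network
compute $f$. For each of the two bounds we may assume that the energy in question is
at most $N^3$.

\emph{Clocked energy.} Choose $p$ at which $f$ is hard. A median minimizes the mean
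absolute deviation, so
\[
\sum_g\gamma_g\pi_g=\sum_u\gamma_u\,\mathbb E|\ell_u(x)-m_u|\le\mathbb E\,\Emin(x).
\]
Lemma~\ref{lem:rare} applies and gives $\max_x\Emin(x)\ge R\ge c_0N^2/\log^2N$.

\emph{Clockless energy.} Write $E=\Emax(\one)$. Give the input lines independent
uniform labels in $[0,1]$. Emit their spikes in the order of the labels, and let the
network fall silent after each one. Each change of an indicator
$\{\ell_u(x)\ge k\}$ between consecutive silent states requires its own spike of
$u$. Given that line $i$ has label $p$, the other lines precede it independently
with probability $p$. Taking expectations,
\[
E\ge\int_0^1\sum_{u,k}\gamma_u\Inf_p\bigl(\{\ell_u\ge k\}\bigr)\,dp .
\]
By Lemma~\ref{lem:hard}, there is $p$ at which $f$ is hard and the integrand is at
most $100E$. Complementing an event does not change its influence, so (F4) gives
\[
\sum_g\gamma_g\pi_g\log(1/\pi_g)\le100E .
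\]
Since $\pi_g\le1/2$, we get $\sum_g\gamma_g\pi_g\le100N^3$, and
Lemma~\ref{lem:rare} applies. Keeping only the flags with $\pi_g\le2^{-N/4}$,
\[
100E\ge\frac N4\,R\ge\frac{c_0N^3}{4\log^2N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:onesided}}
\label{app:onesided}

\begin{proof}
\emph{One execution visits every reachable level.}
Choose $\varepsilon_v\in\{1,-1\}$ so that $v$ can leave its rest level only in
direction $\varepsilon_v$. Emit all input spikes, and then visit the neurons
cyclically. On a visit to $v$, consider each incoming synapse $e=(u,v)$. Deliver
spikes up to the first point in the history of $u$ at which
$\varepsilon_vw_e\sigma_u$ attains its largest value so far. Then let $v$ fire until
it reaches its target.

As the history of $u$ grows, this first point can only move forward. So the schedule
is legal, and $\varepsilon_vz_v$ does not decrease from rest to the first visit or
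from one visit to the next. Hence $v$ moves only in direction $\varepsilon_v$. There
are finitely many levels, so some full round passes without a spike, and we stop
there. Let $J_u^*$ be the interval of levels traversed by $u$. The energy is
$\sum_u\gamma_u(|J_u^*|-1)$.

In the last round, $v$ is at its target, and its charge maximizes $\varepsilon_vz_v$
over all choices of received levels $r_e\in J_u^*$. Now consider any execution with
input $x$. As long as all levels have stayed in the sets $J_u^*$, the target of $v$
does not lie beyond the far end of $J_v^*$. By one-sidedness, $v$ cannot leave at
the other end. So no level ever leaves these sets, and $J_u=J_u^*$. This proves the
first claim.

\medskip\noindent\emph{Counting.}
Let a one-sided network compute a nonconstant $f$ with $\Emax(\one)\le E$. Remove
the neurons with $|J_v|=1$, and absorb their outputs into the biases. For the
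remaining units, put $K_u=|J_u|-1$ and $P_v=\sum_{e=(u,v)}K_u$. By the first claim,
$\sum_uK_u\le E$ and $\sum_vP_v\le E$. In particular, at most $E$ units and $E$
synapses remain.

In a reachable state the target of $v$ lies in $J_v$, since $v$ could fire until it
gets there. So we may clip its target to $J_v$. The clipped target is a function of
the received levels, which have at most $2^{P_v}$ combinations. This function is
determined by which of at most $K_v2^{P_v}$ linear forms are nonnegative. The forms
have $P_v+K_v$ real parameters: the contributions of the received levels and the
thresholds, both measured from rest. By (F2), there are at most
\[
(K_v2^{P_v}+1)^{P_v+K_v}\le2^{(P_v+K_v)^2}
\]
such functions. This gives at most $2^{4E^2}$ choices for all neurons together.

The graph, the intervals $J_u$ relative to rest, and the input and output labels
have $2^{O(E\log E)}$ choices. These data determine all executions, and hence $f$.
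So only $2^{O(E^2)}$ of the $2^{2^N}$ functions arise. For $E\le c\,2^{N/2}$ with
$c$ small, this is a vanishing fraction.
\end{proof}

\section{Proofs for the Realization of QANNs}

\subsection{Proof of Theorem~\ref{thm:carrier}}
\label{app:carrier}

\begin{proof}
All functions below are taken on the finite set $\{x:|x|\le N\}$. Put $B_i=1$ for
input lines. For $s\in\{+,-\}$, put
\[
y_u^s=B_un_u+s\kappa_u .
\]
For an input line, $y_i^+=2x_i$ and $y_i^-=0$, so the line supplies both values. We
construct the neurons $v^s$ in topological order.

Choose $P_v\ge\sum_{e=(u,v)}|w_e|B_u$ with $P_v>\max z_v-\min z_v$. With the
convention $\sgn0=+$,
\[
Z_v^s:=P_vn_v+sz_v
=sb_v+\sum_{e=(u,v)}|w_e|\,y_u^{\,s\cdot\sgn w_e}
+\Bigl(P_vn_v-\sum_{e=(u,v)}|w_e|B_un_u\Bigr).
\]
Since $R_u\subseteq R_v$, the last bracket is a nonnegative combination of the $x_i$
with $i\in R_v$. So synapses of nonnegative weight give $v^s$ the terminal charge
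$Z_v^s$. We merge parallel synapses from the same input line.

Suppose that $Z_v^s(x)\le Z_v^s(x')$. By the choice of $P_v$, we have
$n_v(x)\le n_v(x')$. If this inequality is strict, then $y_v^s(x)\le y_v^s(x')$ by
the choice of $B_v$. If it is an equality, then $sz_v(x)\le sz_v(x')$, and the same
conclusion holds because $\sigma_v\circ\mathcal D_v$ is nondecreasing. Thus $y_v^s$
is a nondecreasing function of $Z_v^s$.

Give $v^s$ one level for each value taken by $y_v^s$. The output at that level is
the value, and the discharge value is the least $Z_v^s$ at which it is taken. Then
$v^s$ ends with output $y_v^s(x)$. The weights are nonnegative and the outputs
increase with the level, so no charge decreases before the first downward spike. By
(F1) there is no such spike. This proves (i).

Every value of $y_v^s$ below $y_v^s(x)$ is taken at some $x'$ with
$n_v(x')\le n_v(x)$. There is one value with $n_v=0$, and there are at most $|I_v|$
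for each other value of $n_v$. So $v^s$ fires at most $|I_v|\,n_v(x)$ times. Its
out-degree is $\deg v$. Line $i$ has at most two synapses for each neuron $v$ with
$i\in R_v$. Summing the costs gives (ii).

For an output neuron $o$, first replace $\sigma_o$ by the identity on $I_o$. This
affects no other neuron. Add a neuron with levels $I_o$, discharge values $Q(k)=k$,
the original output values, and charge $(y_o^+-y_o^-)/2$. Its terminal level is
$\ell_o(x)$. Its charge moves in multiples of $1/2$ and has total variation at most
$|I_o|\,n_o(x)$. By (F1) it fires at most $2|I_o|\,n_o(x)$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{app:sparse}

Let $\Lambda(x)$ be the sorted list that contains $x_i$ copies of each address $i$,
padded to $N$ entries with the symbol $d+1$. A \emph{table circuit} is an acyclic
circuit whose gates are arbitrary functions from $O(\log M)$ bits to $O(\log M)$
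bits.

\begin{lemma}[Replaying the clocked execution]
\label{lem:replay}
There is a table circuit with $O(A\log^3M)$ gates that maps a list of $N$ entries to
$O(A)$ records of $O(\log M)$ bits, with the following property. On the list
$\Lambda(x)$, where $|x|\le N$ and $\Emin^G(x)\le A$, every output record is blank
or has the form $\mathsf{result}(o,\pm1)$. For each output neuron $o$ of $G$, the
signs of its records sum to $\ell_o(x)-\ell_o(0)$.
\end{lemma}

\begin{proof}
Number the units of $G$ in topological order. Define the shift of level caused by an
additional charge $q$, and the change of output caused by a shift $a$:
\[
a_u(q)=\mathcal D_u\bigl(z_u(0)+q\bigr)-\ell_u(0),
\qquad
\Delta_u(a)=\sigma_u\bigl(\ell_u(0)+a\bigr)-\sigma_u\bigl(\ell_u(0)\bigr).
\]
For an input line, both maps are the identity.

\medskip\noindent\emph{A sequential algorithm.}
We keep a multiset of records of the forms $\mathsf{charge}(u,q)$,
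$\mathsf{send}(u,a,j)$, $\mathsf{result}(o,\pm1)$ and $\mathsf{blank}$. All entries
that arise are integers of size $O(M^3)$, so a record fits in $O(\log M)$ bits. Fix
a total order in which charge and send records come first, ordered by their unit,
followed by results and then blanks. Start with one $\mathsf{charge}(i,1)$ for each
address $i\le d$ in the list, together with blanks.

A \emph{step} removes the two smallest records $\rho\le\rho'$ and applies the first
rule that fits.
\begin{enumerate}
\item If $\rho=\mathsf{charge}(u,q)$ and $\rho'=\mathsf{charge}(u,q')$, insert
$\mathsf{charge}(u,q+q')$.
\item If $\rho=\mathsf{charge}(u,q)$, insert $\rho'$. If $a_u(q)\ne0$, also insert
$\mathsf{send}(u,a_u(q),1)$.
\item If $\rho=\mathsf{send}(u,a,j)$ and $u$ is not an output, insert $\rho'$. If
$u$ has a $j$th outgoing synapse $e=(u,v)$, also insert
$\mathsf{charge}(v,w_e\Delta_u(a))$ and $\mathsf{send}(u,a,j+1)$.
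\item If $\rho=\mathsf{send}(o,a,j)$ and $o$ is an output, insert $\rho'$. If
$j\le|a|$, also insert $\mathsf{result}(o,\sgn a)$ and $\mathsf{send}(o,a,j+1)$.
\item Otherwise insert $\rho$ and $\rho'$.
\end{enumerate}
Add blanks so that each step inserts exactly three records. Extend the order and the
step arbitrarily to bit strings for which they are not yet defined.

New charges go only to later units. So when $u$ is the first unit with a charge or
send record, all its charges are present. Rule~1 adds them, and by induction rule~2
obtains the true shift $\ell_u(x)-\ell_u(0)$. A unit that receives no charge has
shift $0$. Rule~4 then produces the required results.

The initial list and rule~3 supply $|x|+\sum\deg u$ charge records, where the sum is
over units with nonzero shift. This number is at most $\Emin^G(x)$, and each use of
rule~1 or~2 lowers the number of charge records by one. Rule~3 is used $\gamma_u$
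times for a unit with nonzero shift. Rule~4 is used $|a|+1\le2|a|$ times for an
output with shift $a\ne0$. So after $3A$ steps only results and blanks remain. Let
$T$ be a power of two with $3A\le T<6A$, and start with $2T$ records in all.

\medskip\noindent\emph{A fixed circuit.}
To perform $t$ steps on a multiset of at least $2t$ records, it suffices to perform
them on its $2t$ smallest members and leave the others aside. Indeed, before each of
these steps at least two of those $2t$ members are still present, and they are no
larger than any record left aside.

For powers of two $t$, we build a circuit $C_t$ that maps $2t$ records to the $3t$
records present after $t$ steps. The circuit $C_1$ is one gate. The circuit $C_{2t}$
sorts its $4t$ records and applies $C_t$ to the $2t$ smallest. It then sorts all
$5t$ resulting records and applies $C_t$ to the $2t$ smallest again. This is correct
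by the preceding paragraph.

A comparator is one gate, so (F3) gives $|C_{2t}|\le2|C_t|+O(t\log^2(2t))$. Hence
$|C_T|=O(T\log^3T)$. A further $2T$ gates produce the initial records, each from one
entry of the list. The extra blanks come from constant gates that read the first
entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
If $x=0$, no event occurs. In the energy bounds we therefore assume $|x|\ge1$.

\medskip\noindent\emph{Stage 1: collecting the addresses.}
Place the input lines at the leaves of a balanced binary tree. At leaf $i$, form the
list whose $j$th entry is $i$ if $x_i\ge j$, and $d+1$ otherwise. Each bit of this
list is a binary neuron that is constant or reads only line $i$. At each internal
node, merge the lists of the two children and keep the $N$ smallest entries. By (F3)
this takes $O(N\log^2M)$ Boolean gates of fan-in at most two, each of which is a
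binary neuron. The root computes $\Lambda(x)$.

Give each gate, as its receptive field, the lines below its node. Then
$S_i=O(N\log^3M)$. Apply Theorem~\ref{thm:carrier} to this QANN. For each bit $\beta$
of $\Lambda(x)$ we obtain two neurons that fire only upward. After adding $1$ to the
output values of the second, their terminal outputs are
\[
y^1=|x|+\beta,\qquad y^0=|x|+1-\beta .
\]
The energy of this stage is $O(|x|N\log^3M)$.

\medskip\noindent\emph{Stage 2: one word for each count.}
We need the neurons $[y^s\ge k+1]$ for all $k$, without giving $y^s$ out-degree $N$.
Attach to each such neuron $y$ a binary tree of depth $\lceil\log(N+1)\rceil$, in
which a neuron of value $t$ feeds two neurons of values $\lceil t/2\rceil$ and
$\lfloor t/2\rfloor$. These have discharge values $Q(k)=2k-1$ and $Q(k)=2k$. Since
\[
t\ge2j-1\iff\lceil t/2\rceil\ge j,
\qquad
t\ge2j\iff\lfloor t/2\rfloor\ge j,
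\]
the leaves are binary neurons that compute the indicators of $y\ge j$, for
$j=1,2,\dots$ up to the number of leaves. All spikes in the tree are upward, and at
silence the levels at each depth sum to $y$. So each depth emits at most $|x|+1$
spikes. There are $O(N\log M)$ trees, with total energy $O(|x|N\log^2M)$.

For $1\le k\le N$, let $h_k^s$ be the leaf for $y^s\ge k+1$. It rests at $0$ and
fires at most once. At silence, $(h_k^1,h_k^0)$ equals $(0,0)$ if $|x|<k$, equals
$(\beta,1-\beta)$ if $|x|=k$, and equals $(1,1)$ if $|x|>k$.

Apply Lemma~\ref{lem:arbiter} for every bit and every $k$. We obtain words
$\Lambda_1,\dots,\Lambda_N$, where $\Lambda_k$ holds $\Lambda(x)$ at silence if
$|x|=k$ and is empty otherwise. If $k>|x|$, the neurons $h_k^s$ never fire, and
neither does $\Lambda_k$. The arbiters and their pairs cost $O(|x|N\log M)$.

\medskip\noindent\emph{Stage 3: evaluation.}
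Attach to each $\Lambda_k$ its own copy of the circuit of Lemma~\ref{lem:replay},
with every gate replaced by the module of Lemma~\ref{lem:table}. By induction along
the circuit, the input of every module is a word. So every module costs
$O(\log^2M)$ in every execution, whether or not the pulses of $\Lambda_k$ describe a
valid list. Copies with $k>|x|$ never fire. The energy of this stage is
$O(|x|A\log^5M)$.

At silence, copy $|x|$ holds the output of the circuit on $\Lambda(x)$, and all
other copies are at level $0$.

\medskip\noindent\emph{Stage 4: readout.}
Feed each output record of each copy to one more module, in order to obtain its
leaves. For each output $o$ of $G$, add a neuron with levels $I_o$, discharge values
$Q(k)=k$, bias $\ell_o(0)$ and output values $\sigma_o$. Connect every leaf indexed
by $\mathsf{result}(o,\pm1)$ to this neuron with weight $\pm1$.

If $\Emin^G(x)\le A$, then by Lemma~\ref{lem:replay} its terminal charge is
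$\ell_o(x)$, so its output is $\kappa_o(x)$. This holds also for $x=0$. The network
is acyclic, so the terminal state is the same under every timing. This proves (ii).

In any execution, $O(A)$ of these leaves rise in each of at most $|x|$ copies. By
(F1) the output neurons fire $O(|x|A)$ times in total, and the added modules cost
$O(|x|A\log^2M)$. Summing the four stages and using $N\le A$ proves (i).

Finally, there are polynomially many modules, each of size $2^{O(\log M)}$, and
Stages~1 and~2 have polynomial size. So $G'$ has $M^{O(1)}$ neurons, synapses and
levels.
\end{proof}

\end{document}
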